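\documentclass[conference,a4paper]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\mc}{\mathcal}
\newcommand{\Cs}{\mathsf{C}^\star}
\newcommand{\E}{\mathbb{E}}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{defin}{Definition}
\newtheorem{rem}{Remark}

\begin{document}

\title{Duty Cycles Determine the Approximate Capacity of Gaussian Half-Duplex Relay Networks with Diffuse Multipath}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The known constant-gap approximations of the capacity of a Gaussian network with $N$ Half-Duplex (HD) relays optimize over $2^N$ listen/transmit states. Efficient solutions are available only for special topologies, such as the line. This paper shows that, for every topology, the optimization reduces to $N$ duty cycles when the links have diffuse multipath. By this we mean that each static impulse response contains independent Rayleigh taps with an exponential power-delay profile, kept until it falls below the noise level. For any link gains, with high probability over the taps, the capacity is within $O(N\log N)$ bits of the value of a flow linear program. The gap depends on the profile but not on the gains. The size of the program is polynomial in $N$ and in the logarithm of the largest gain. Its value is achieved, up to such a gap, by an explicit schedule with at most $N+1$ states, and also when each relay spreads its transmissions evenly without regard to the others. If the profile is cut after $L$ taps, a fraction $1-1/L$ of the value is still achieved up to a constant gap. Finally, if $L$ exceeds a threshold that depends only on $N$, then almost every choice of normalized impulse responses admits one finite gap that is valid for all gains.
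\end{abstract}

\section{Introduction}
A Half-Duplex (HD) relay either listens or transmits at each time, so a network of $N$ relays has $2^N$ states. When the links are Gaussian and \emph{flat} (single-tap), the capacity is within $O(N)$ bits of a cut-set expression maximized over the distribution of these states~\cite{ADT,OD,CTKS}. Some optimal distribution is \emph{simple}, meaning that it uses at most $N+1$ states~\cite{BOF,CTK}. Ezzeldin, Cardone, Fragouli and Tuninetti~\cite{ECFT} asked whether such a schedule can be found efficiently. They did so for the line with link capacities $\ell_1,\dots,\ell_{N+1}$, and showed that its approximate capacity is
\begin{align}\label{eq:line}
\min_{i\in[1:N]}\frac{\ell_i\,\ell_{i+1}}{\ell_i+\ell_{i+1}}.
\end{align}
Thus a line supports a rate $R$ when each relay can afford it on its own, that is, when $R/\ell_i+R/\ell_{i+1}\le1$. In other flat networks it also matters which relays are active together, and no efficient algorithm is known for general topologies.

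The main result of this paper is that diffuse multipath removes this need for coordination, up to a constant gap. For every topology, the approximate capacity is then the value of a flow problem in which the HD constraint is a separate time budget at each relay. This extends~\eqref{eq:line} to arbitrary networks with such links, and it yields a simple schedule in polynomial time.

The reason is that a link with echoes acts as a short buffer. A symbol sent while the receiver is busy can be collected $d$ slots later, at a cost in bits proportional to $d$. If every relay spreads its transmissions evenly, only $O(N)$ symbols need to be waiting on average. The total cost per channel use is therefore independent of the link gains.

\smallskip
\noindent{\bf Related Work.}
For flat networks, efficient methods are known when the nodes can be grouped into small overlapping sets~\cite{EPSA}, and closed forms are known under conditions on the gains~\cite{JCM}. The iterative procedure in~\cite{CTK} applies to every topology, but it solves programs with $2^N$ variables. Scheduling is polynomial in the 1-2-1 model~\cite{ECFC}, whose directional beams exclude broadcast and superposition. Frequency-selective full-duplex networks and flat HD networks are treated separately in~\cite{ADT}.

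We use the signal levels of~\cite{ADT}, their flow interpretation~\cite{AF}, and noisy network coding~\cite{LKEC}. Our cut values generalize the assignment problems that~\cite{CTKS} associates with a single state. Evenly spread sequences are classical in queueing~\cite{Hajek}, and HD operation with symbol-level on-off patterns was proposed in~\cite{GZ}. Delays are known to help in cooperative diversity~\cite{Wei}, interference alignment~\cite{GTY} and underwater scheduling~\cite{CMS}. Perturbing an arbitrary instance at random is the viewpoint of smoothed analysis~\cite{ST}. We know of no earlier characterization of the capacity of general HD networks by duty cycles.

\smallskip
\noindent{\bf Paper Organization.}
The model is in Section~\ref{sec:model} and the results are in Section~\ref{sec:main}. Section~\ref{sec:cuts} rewrites the flow problem in terms of cuts. Section~\ref{sec:algo} constructs and analyzes the schedules, and Section~\ref{sec:conc} lists open questions. The remaining proofs are in the appendices.

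\section{System Model}\label{sec:model}
Node $0$ is the source, node $N+1$ is the destination, and nodes $1,\dots,N$ are single-antenna HD relays. We write $K=N+2\ge3$, and logarithms are in base $2$. The topology is an arbitrary set $\mc E$ of links $e=(u,v)$ with $u\in[0:N]$, $v\in[1:N+1]$ and $u\ne v$. Link $e$ has the impulse response
\begin{align*}
h_e[d]=\gamma_e\,g_e[d],\qquad d\in[0:L-1],
\end{align*}
where $\gamma_e\in\mathbb C$ is its \emph{gain} and $g_e\in\mathbb C^L$ is its \emph{normalized response}. We set $h_e[d]=0$ for other $d$ and for $e\notin\mc E$. The responses are static and known to all nodes. In slot $t\ge1$,
\begin{align}\label{eq:io}
Y_v[t]=(1-S_v[t])\sum_{u,d}h_{uv}[d]\,X_u[t-d]+Z_v[t],
\end{align}
where: (i) $S_i[t]=1$ if node $i$ transmits and $S_i[t]=0$ if it listens, with $S_0[t]=1$ and $S_{N+1}[t]=0$; (ii) $X_i[t]=0$ if $S_i[t]=0$ or $t\le0$; (iii) each input has average power at most $1$; (iv) the noises are i.i.d.\ $\mc{CN}(0,1)$.

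A relay may choose both $X_i[t]$ and $S_i[t]$ as functions of its past outputs, so the switching may carry information~\cite{Kramer}. We denote the Shannon capacity by $\mathsf C$. The strength of a link is the integer
\begin{align*}
\ell_e=\max\{0,\lfloor\log|\gamma_e|^2\rfloor\},
\end{align*}
and $\ell_{\max}=\max_e\ell_e$.

\begin{defin}\label{def:diffuse}
Let $0<\rho<1$ and $0<\kappa\le1-\rho$. The network has \emph{diffuse multipath} with parameters $(\kappa,\rho)$ if
\begin{align*}
g_e[d]=a_e[d]+\sqrt{\kappa\rho^d}\;\xi_e[d],\qquad d\in[0:L-1],
\end{align*}
where the vectors $a_e$ are fixed and arbitrary with $\|a_e\|_2\le1$, and the $\xi_e[d]$ are i.i.d.\ $\mc{CN}(0,1)$ and drawn once.
\end{defin}
This is a Rician tapped delay line with the usual exponential profile (see, e.g.,~\cite{SV}). It includes any flat network to which echoes of arbitrarily small relative power have been added.

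\begin{defin}
A \emph{schedule} $S$ is a deterministic choice of all the $S_i[t]$. It is \emph{simple} if $(S_1[t],\dots,S_N[t])$ takes at most $N+1$ values. It is \emph{$B$-balanced} with \emph{duty cycles} $p\in[0,1]^N$ if
\begin{align*}
\Big|\sum_{\tau=1}^tS_i[\tau]-p_it\Big|\le B,\qquad\forall i\in[1:N],\ t\ge1.
\end{align*}
We denote by $\mathsf C^S\le\mathsf C$ the supremum of the rates achievable when the relays periodically repeat an initial segment of $S$.
\end{defin}
Throughout, $p_0=1$, $p_{N+1}=0$ and $q_i=1-p_i$.

\section{Main Results and Discussion}\label{sec:main}
We view link $(u,v)$ as $\ell_{uv}$ parallel bit levels. Level $j$ of transmitter $u$ arrives at level $\ell_{uv}+1-j$ of receiver $v$ and carries a flow $x_{uv}(j)\ge0$. We set $x_{uv}(j)=0$ unless $(u,v)\in\mc E$ and $j\in[1:\ell_{uv}]$. Define the linear program (LP)
\begin{align}\label{eq:LP}
\Cs=\max_{x,\ p\in[0,1]^N}\ &\textstyle\sum_{v,j}x_{0v}(j)\\
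\text{subject to }\ &\textstyle\sum_{u,j}x_{ui}(j)=\sum_{v,j}x_{iv}(j),\nonumber\\
&\textstyle\sum_{v}x_{uv}(j)\le p_u,\nonumber\\
&\textstyle\sum_{u}x_{uv}(\ell_{uv}+1-j)\le1-p_v.\nonumber
\end{align}
The first constraint is imposed at each relay $i$, and the other two at each node and each level $j\in[1:\ell_{\max}]$. The LP has $O(N^2\ell_{\max})$ flow variables and coefficients in $\{0,\pm1\}$. It is therefore solvable in time polynomial in $N$ and $\ell_{\max}$, which is what we mean below by polynomial time. Note that $\ell_{\max}$ is at most the number of binary digits of the largest $|\gamma_e|^2$.

\begin{thm}\label{thm:main}
Consider a network with diffuse multipath, any topology, and any gains such that
\begin{align}\label{eq:floor}
\rho^L\max_e|\gamma_e|^2\le1.
\end{align}
Fix $\delta\in(0,1)$ and any $B$-balanced schedule $S$ whose duty cycles are optimal in~\eqref{eq:LP}. With probability at least $1-\delta$,
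\begin{align*}
\Cs-G_1\le\mathsf C^S\le\mathsf C\le\Cs+G_2,
\end{align*}
where
\begin{align*}
G_1&=K\big[(2B+1)\log\tfrac1\rho+\tfrac12\log\tfrac1\kappa+9\big]+4\log\tfrac1\delta,\\
G_2&=K(6+\log K)+\log\tfrac1\delta.
\end{align*}
Such a schedule with $B=1$, and a simple one with $B=\lceil\log(N+1)\rceil$, can be found in polynomial time.
\end{thm}
Condition~\eqref{eq:floor} says that the profile is truncated only after it has fallen below the noise level. The gaps do not depend on $L$. The next two theorems do not assume~\eqref{eq:floor}, so they allow $L$ to stay fixed while the gains grow.

\begin{thm}\label{thm:short}
Consider a network with diffuse multipath, any topology and any gains. For each $P\in[1:L]$, one can find in polynomial time a simple schedule $S$ of period $P$ such that, with probability at least $1-\delta$,
\begin{align*}
\big(1-\tfrac1P\big)\Cs-G_3\le\mathsf C^S\le\mathsf C\le\Cs+G_2,
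\end{align*}
where $G_3=K\big[\frac P2\log\frac1\rho+\frac12\log\frac1\kappa+9\big]+4\log\frac1\delta$.
\end{thm}

The last theorem uses no statistical model. Its threshold on $L$ is large and its gap is not explicit.

\begin{thm}\label{thm:generic}
Fix any topology and any $L\ge K^2N^{N/2}$. For Lebesgue-almost every $g\in\mathbb C^{|\mc E|L}$ there is a finite $G(g)$ such that $|\mathsf C-\Cs|\le G(g)$ for all gains $\gamma\in\mathbb C^{\mc E}$.
\end{thm}

\noindent{\bf Converse.} All three upper bounds come from the following lemma, which is proved in Appendix~\ref{app:conv}.
\begin{lem}\label{lem:conv}
For every $L$, $\gamma$ and $g$,
\begin{align*}
\mathsf C\le\Cs+2K+K\log\Big(1+\frac2K\sum_e\|g_e\|_2^2\Big).
\end{align*}
With diffuse multipath, the right-hand side is at most $\Cs+G_2$ with probability at least $1-\delta/2$.
\end{lem}

\begin{rem}
{\bf How does $\Cs$ extend the line formula?} Eliminating $p_i$ from~\eqref{eq:LP} leaves one condition at relay $i$: the loads of its busiest receive level and of its busiest transmit level add up to at most $1$. On a line it is best to spread a flow $R$ equally over the levels of each link. The condition becomes $R/\ell_i+R/\ell_{i+1}\le1$, which gives~\eqref{eq:line}.
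\end{rem}

\begin{rem}\label{rem:ex}
{\bf Is $\Cs$ also the approximate capacity of the flat network?} In general it is not. Our \emph{running example} is the diamond network with $N=3$, $|\gamma_e|^2=2^{\ell_e}$ and
\begin{align*}
(\ell_{01},\ell_{02},\ell_{03})&=(b,2b,4b),\\
(\ell_{14},\ell_{24},\ell_{34})&=(3b,2b,3b),
\end{align*}
where $b$ is a positive integer. Section~\ref{sec:cuts} shows that $\Cs=3b$.

Suppose that the links are flat with bounded $g$. Let $\mc A$ be the set of relays on the destination side of a cut. In a given state, the cut value is at most $O(1)$ plus the largest $\ell_{0i}$ of a listening $i\in\mc A$ plus the largest $\ell_{i4}$ of a transmitting $i\notin\mc A$. Give the cuts $\emptyset,\{1\},\{1,2\},\{1,2,3\}$ the weights $4,2,2,7$. For the listening sets $\emptyset$, $\{1\}$, $\{2\}$, $\{1,2,3\}$ the weighted sums are $24b$, $35b$, $42b$, $34b$. For the other four they equal $44b$. By~\cite{CTKS}, the flat capacity is at most $44b/15+O(1)$.

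Multipath can thus increase the capacity by an unbounded amount. The choice $L=1$, $\rho=2^{-4b}$, $\kappa=1/2$ satisfies~\eqref{eq:floor}, so a term of order $\log\frac1\rho$ in $G_1$ is unavoidable.
\end{rem}

\begin{rem}
Under the assumptions of Theorem~\ref{thm:main}, we have three consequences.

1) The switching patterns need not be aligned. Relay $i$ may use $S_i[t]=\lfloor p_it+\theta_i\rfloor-\lfloor p_i(t-1)+\theta_i\rfloor$ with any offset $\theta_i\in[0,1)$, since this is $1$-balanced.

2) Slower switching only changes the gap. Holding each state of a $1$-balanced schedule for $B$ slots gives a $B$-balanced one.

3) Full-duplex relays at most double the capacity, up to a constant gap. The proof of Lemma~\ref{lem:conv} bounds their capacity by $G_2$ plus the minimum over the cuts of~\eqref{eq:primal} below, with all $p_u$ and $q_v$ replaced by $1$. Halving a solution makes it feasible for duty cycles $1/2$, so this minimum is at most $2\Cs$.
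\end{rem}

\section{Cuts as Transportation Problems}\label{sec:cuts}
A cut $\mc A\subseteq[1:N]$ has destination side $\mc V=\mc A\cup\{N+1\}$ and source side $\mc U=[0:N]\setminus\mc A$. With variables $f_{uv}$ on the links from $\mc U$ to $\mc V$, define
\begin{align}\label{eq:primal}
W_{\mc A}(p)=\max_{f\ge0}\ &\textstyle\sum_e\ell_ef_e\\
\text{s.t. }\ &\textstyle\sum_vf_{uv}\le p_u,\quad\sum_uf_{uv}\le q_v.\nonumber
\end{align}
By LP duality,
\begin{align}\label{eq:dual}
W_{\mc A}(p)=\min_{\alpha,\beta\ge0}\ &\textstyle\sum_{u\in\mc U}p_u\alpha_u+\sum_{v\in\mc V}q_v\beta_v\\
\text{s.t. }\ &\alpha_u+\beta_v\ge\ell_{uv}.\nonumber
\end{align}
We use three standard facts about transportation problems~\cite{Schrijver}. The dual has an integer optimal solution. The support of a vertex $f$ of the primal is a forest. If $Pp$ is an integer vector for some positive integer $P$, then so is $Pf$ at every vertex.

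By a \emph{forest solution} we mean an optimal vertex in which $f_e$ has been reset to $0$ whenever $\ell_e=0$. It is still optimal, it has $\sum_ef_e\le K/2$, and $|\gamma_e|^2\ge2^{\ell_e}$ on its support.

\begin{lem}\label{lem:cut}
$\Cs=\max_{p\in[0,1]^N}\min_{\mc A}W_{\mc A}(p)$.
\end{lem}
\begin{proof}
For fixed $p$, \eqref{eq:LP} is a maximum flow problem. Its graph has arcs $u\to(u,j)^+$ of capacity $p_u$, arcs $(v,k)^-\to v$ of capacity $q_v$, and uncapacitated arcs $(u,j)^+\to(v,k)^-$ for $j,k\ge1$ with $j+k=\ell_{uv}+1$.

Take a minimum cut of this graph. It splits the network nodes into sets $\mc U$ and $\mc V$. Let $\alpha_u$ count the cut arcs that leave $u\in\mc U$, and let $\beta_v$ count those that enter $v\in\mc V$. The $\ell_{uv}$ three-arc paths from $u$ to $v$ are arc-disjoint, and each is cut in its first or last arc. Hence $\alpha_u+\beta_v\ge\ell_{uv}$, and the capacity of the cut is at least $W_{\mc A}(p)$.

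Conversely, take any $\mc A$ and an integer optimum of~\eqref{eq:dual}. Delete the arcs $u\to(u,j)^+$ with $j\le\alpha_u$ and the arcs $(v,k)^-\to v$ with $k\le\beta_v$. Every source-destination path passes from $\mc U$ to $\mc V$ on levels with $j+k\le\alpha_u+\beta_v+1$, so it uses a deleted arc. The maximum flow is thus at most $W_{\mc A}(p)$.
\end{proof}

\noindent{\it Running example.} Let $p=(\frac12,\frac12,\frac12)$. The cuts $\emptyset$, $\{1\}$, $\{1,2\}$, $\{1,2,3\}$ have $W_{\mc A}=3b$. The cuts $\{2\}$, $\{3\}$, $\{1,3\}$, $\{2,3\}$ have the values $4b$, $4.5b$, $3.5b$, $4.5b$. Since $W_\emptyset\le3b$ for every $p$, we get $\Cs=3b$.

\section{Finding a Balanced Schedule for Approximate Capacity}\label{sec:algo}

\subsection{An Algorithm for Arbitrary Topologies}
We have already given a $1$-balanced schedule for any duty cycles. The following steps give a simple one.

\noindent{\bf Step 1.} Solve~\eqref{eq:LP} and relabel the relays so that $1=p_0\ge p_1\ge\dots\ge p_{N+1}=0$.

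\noindent{\bf Step 2.} Define counters by bisection, starting from $c_0(t)=t$, $c_{N+1}(t)=0$ and the interval $[0:N+1]$. For an interval $[i:j]$ with $j-i\ge2$, let $k=\lfloor(i+j)/2\rfloor$. Choose $\theta\in[0,1]$ with $p_k=\theta p_i+(1-\theta)p_j$, set
\begin{align*}
c_k(t)=c_j(t)+\big\lfloor\theta\,(c_i(t)-c_j(t))\big\rfloor,
\end{align*}
and continue with $[i:k]$ and $[k:j]$.

\noindent{\bf Step 3.} Output $S_i[t]=c_i(t)-c_i(t-1)$. Each slot takes $O(N)$ arithmetic operations.

If $S_i[t]\ge S_j[t]$ are binary, the floor term increases in slot $t$ by an integer between $0$ and $S_i[t]-S_j[t]$. Hence $S_i[t]\ge S_k[t]\ge S_j[t]$. By induction $S_1[t]\ge\dots\ge S_N[t]$, so the schedule is simple. Also, $c_k$ is within $1$ of $\theta c_i+(1-\theta)c_j$. The error $|c_k(t)-p_kt|$ therefore grows by at most $1$ in each of the $\lceil\log(N+1)\rceil$ rounds of bisection.

\noindent{\it Running example.} All three relays listen in odd slots and transmit in even slots. With flat links this gives at most $1.5b+O(1)$, because the destination hears nothing half of the time. With echoes, the destination obtains in the odd slots a second combination of the symbols sent in the even slots.

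\subsection{Rate Achieved by a Balanced Schedule}\label{sec:rate}
We use frames of $n+L$ slots, and all inputs are zero in the last $L$ of them. Keeping only the first $n$ outputs of each frame gives a memoryless vector network.

Fix a cut. A \emph{transmit slot} is a couple $(u,t)$ with $u\in\mc U$, $t\in[1:n]$ and $S_u[t]=1$. A \emph{listen slot} is a couple $(v,r)$ with $v\in\mc V$, $r\in[1:n]$ and $S_v[r]=0$. Let $H_{\mc A}$ have the listen slots as rows, the transmit slots as columns, and entries $h_{uv}[r-t]$. Put
\begin{align*}
I_{\mc A}=\log\det(I+H_{\mc A}H_{\mc A}^*).
\end{align*}
By the Cauchy--Binet formula, $2^{I_{\mc A}}$ is the sum of $|\det H'|^2$ over all square submatrices $H'$ of $H_{\mc A}$, the empty one contributing $1$.

Noisy network coding~\cite{LKEC}, \cite[Chs.~18--19]{EK} achieves, for independent inputs and local quantizations $\hat Y_i$, any number of bits per frame below the minimum over the cuts of
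\begin{align*}
I(X_{\mc U};\hat Y_{\mc V},Y_{N+1}|X_{\mc V})-I(Y_{\mc U};\hat Y_{\mc U}|X,\hat Y_{\mc V},Y_{N+1}).
\end{align*}
Take i.i.d.\ $\mc{CN}(0,1)$ inputs, and form $\hat Y_i$ by adding independent $\mc{CN}(0,1)$ noise to each sample that node $i$ listens to. The first term is at least $\log\det(I+H_{\mc A}H_{\mc A}^*/2)\ge I_{\mc A}-n|\mc V|$. The second is at most $n(|\mc U|-1)$. Therefore
\begin{align}\label{eq:nnc}
\mathsf C^S\ge\frac{\min_{\mc A}I_{\mc A}-(K-1)n}{n+L}.
\end{align}

It remains to find a large minor of each $H_{\mc A}$. A \emph{pair} joins a transmit slot $(u,t)$ to a listen slot $(v,r)$, where $e=(u,v)$ is a link with $\gamma_e\ne0$ and the delay $d=r-t$ is nonnegative. For now we allow $d\ge L$. The pair has \emph{tap} $(e,d)$ and \emph{weight} $\log(|\gamma_e|^2\kappa\rho^d)$.

A \emph{matching} is a set of pairs with no common slot. Its weight is the sum of their weights, and its \emph{type} is the multiset of their taps. Two matchings are \emph{parallel} if they cover the same slots. Since the channel is static, parallel matchings of the same type can cancel in a determinant. The next definition excludes this.

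\begin{defin}
A matching $\mc M$ is \emph{isolated} if its taps belong to a set $\mc T$ of taps with delays below $L$ that has the following property. Every other matching that is parallel to $\mc M$ and uses only taps in $\mc T$ has the same weight as $\mc M$ and a different type.
\end{defin}

The next two lemmas are proved in Appendices~\ref{app:det} and~\ref{app:forest}.

\begin{lem}\label{lem:det}
With diffuse multipath, if the cut $\mc A$ has an isolated matching of weight $w$, then
\begin{align*}
\Pr\big[I_{\mc A}<w-n(8K+4\log\tfrac1\delta)\big]\le2^{-K}\delta.
\end{align*}
\end{lem}

\begin{lem}\label{lem:forest}
Let $\mc M$ use only links of a forest $\mc F$. The matchings on $\mc F$ that are parallel to $\mc M$ all have the same weight, and one of them has a type that none of the others has.
\end{lem}

Now let $S$ be $B$-balanced with optimal duty cycles $p$, so that $W_{\mc A}(p)\ge\Cs$ for every cut. Let $n_0$ be $2B+1$ divided by the smallest positive number among all the $p_i$ and $q_i$, and let $n>2n_0$. Fix a cut and a forest solution $f$ with support $\mc F$. We build an isolated matching in three steps.

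\smallskip
\noindent{\bf 1) A fractional matching.} Let $u\in\mc U$ and $v\in\mc V$ be nodes of $\mc F$, so that $p_u,q_v>0$. Let $t_j$ be the $j$-th time at which $u$ transmits, and $r_k$ the $k$-th time at which $v$ listens. Balance gives $|j-p_ut_j|\le B$ and $|k-q_vr_k|\le B$. Associate with these times the intervals
\begin{align*}
J_{u,j}=\Big[\tfrac{j+B}{p_u},\tfrac{j+B+1}{p_u}\Big),\qquad
J_{v,k}=\Big[\tfrac{k-B-1}{q_v},\tfrac{k-B}{q_v}\Big).
\end{align*}
The intervals of each node are disjoint and cover $[n_0,n-n_0]$. For $y\in J_{u,j}\cap J_{v,k}$ we have
\begin{align}\label{eq:wait}
0\le y-t_j\le\tfrac{2B+1}{p_u},\qquad0\le r_k-y\le\tfrac{2B+1}{q_v}.
\end{align}
If $(u,v)\in\mc F$, assign to $(u,t_j)$ and $(v,r_k)$ the joint mass
\begin{align*}
f_{uv}\cdot\mathrm{length}\big(J_{u,j}\cap J_{v,k}\cap[n_0,n-n_0]\big).
\end{align*}
By~\eqref{eq:wait}, positive mass implies $t_j\le r_k\le n$, so the mass sits on valid pairs. A transmit slot receives mass at most $\sum_vf_{uv}/p_u\le1$, and a listen slot at most $\sum_uf_{uv}/q_v\le1$. We thus have a fractional matching.

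\smallskip
\noindent{\bf 2) Its weight.} Link $e$ has total mass $(n-2n_0)f_e$. By~\eqref{eq:wait}, the sum of mass times delay is at most
\begin{align*}
n(2B+1)\sum_{(u,v)\in\mc F}\Big(\frac{f_{uv}}{p_u}+\frac{f_{uv}}{q_v}\Big)\le n(2B+1)K.
\end{align*}
The duty cycles have disappeared from this bound: a node with few slots may cause long delays, but only on few pairs. The bipartite matching polytope is integral~\cite{Schrijver}, so some matching on $\mc F$ has weight at least
\begin{align*}
w=(n-2n_0)\Cs-nK\big[\tfrac12\log\tfrac1\kappa+(2B+1)\log\tfrac1\rho\big].
\end{align*}

\noindent{\bf 3) Isolation.} By Lemma~\ref{lem:forest}, we may assume that no other parallel matching on $\mc F$ has the same type. Every subset of the matching inherits this property, since a competitor of the subset could be completed with the remaining pairs.

Remove all pairs of delay at least $L$. By~\eqref{eq:floor} their weights are nonpositive, so the weight is still at least $w$. Let $\mc T$ consist of the taps on $\mc F$ with delay below $L$. The inherited property and the first part of Lemma~\ref{lem:forest} show that the resulting matching is isolated.

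\smallskip
Lemma~\ref{lem:det}, a union bound over the $2^N$ cuts and~\eqref{eq:nnc} now give, with probability at least $1-\delta/4$,
\begin{align*}
\mathsf C^S\ge\frac{(n-2n_0)\Cs-n(G_1-1)}{n+L}.
\end{align*}
The right-hand side does not depend on $\xi$, and it exceeds $\Cs-G_1$ once $n$ is large. We fix such an $n$. Together with Lemma~\ref{lem:conv}, this proves Theorem~\ref{thm:main}.

\subsection{Extension to Short Impulse Responses}\label{sec:short}
Let $P\le L$ and let $Pp'$ be an integer vector. In the \emph{square-wave schedule} for $p'$, relay $i$ transmits in the first $Pp_i'$ slots of each period of length $P$. The transmit sets are nested, so this schedule is simple.

Fix a cut and a forest solution $f$ for $p'$. Within one period, reserve for each link $e=(u,v)$ of the forest a \emph{run} of $Pf_e$ consecutive transmit slots of $u$ and a run of $Pf_e$ consecutive listen slots of $v$. The constraints of~\eqref{eq:primal} let us choose the runs at each node to be disjoint. Let $d_e\in[0:P-1]$ be the shift, modulo $P$, that takes the first run to the second. Let $\mc T$ be the set of the taps $(e,d_e)$.

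The graph formed by all pairs with taps in $\mc T$ has no cycle. Indeed, each slot is in at most one such pair per link. A cycle would thus project onto a closed walk in the forest that never uses the same link twice in a row, which is impossible. Hence a matching with taps in $\mc T$ is determined by the slots it covers, and so it is isolated. The same argument applies if times and delays are taken modulo $P$.

Let $n$ be a multiple of $P$. In all periods but the last, pair each slot $(u,t)$ in the run of $e$ with $(v,t+d_e)$. This isolated matching has weight at least
\begin{align*}
(n-P)W_{\mc A}(p')-\tfrac{nK}2\big(\log\tfrac1\kappa+P\log\tfrac1\rho\big).
\end{align*}
Finally, take $p$ optimal in~\eqref{eq:LP} and $p_i'=\lceil(P-1)p_i\rceil/P$ for $i\in[1:N]$. Then $p_i'\ge(1-\frac1P)p_i$ and $1-p_i'\ge(1-\frac1P)q_i$. Scaling a solution of~\eqref{eq:primal} gives $W_{\mc A}(p')\ge(1-\frac1P)\Cs$. Lemma~\ref{lem:det}, \eqref{eq:nnc} and Lemma~\ref{lem:conv} yield Theorem~\ref{thm:short} as before.

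\section{Conclusion}\label{sec:conc}
With diffuse multipath that extends down to the noise level, the capacity of an HD relay network of any topology is, with high probability, within a constant gap of a flow LP over duty cycles. Every balanced schedule with the optimal duty cycles achieves it up to such a gap. Our gap grows as the echoes vanish, and the results do not solve the scheduling problem for flat networks. We do not know whether the loss $1/L$ in Theorem~\ref{thm:short} has the right order, or how far the threshold in Theorem~\ref{thm:generic} can be lowered.

\appendices
\section{Proof of Lemma~\ref{lem:conv}}\label{app:conv}
Consider a code of length $n$ with message $\mathsf M$. Let $p_i=\frac1n\sum_t\Pr[S_i[t]=1]$. By Lemma~\ref{lem:cut}, some cut has $W_{\mc A}(p)\le\Cs$. Let $(\alpha,\beta)$ be optimal in~\eqref{eq:dual} for this cut. For $u\in\mc U$ define the side information
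\begin{align*}
Q_u[t]=2^{\alpha_u/2}X_u[t]+Z_u'[t],
\end{align*}
where the $Z'_u[t]$ are i.i.d.\ $\mc{CN}(0,1)$ and independent of all variables of the network. Superscripts denote sequences up to a given time. By the chain rule,
\begin{align}
I(\mathsf M;Y_{N+1}^n)\le{}&\sum_tI(\mathsf M;Q[t]\,|\,Q^{t-1},Y_{\mc V}^{t-1})\nonumber\\
&+\sum_tI(\mathsf M;Y_{\mc V}[t]\,|\,Q^{t},Y_{\mc V}^{t-1}).\label{eq:chain}
\end{align}

The $t$-th term of the first sum is at most $\sum_u(h(Q_u[t])-\log\pi\mathrm e)$. Put $s=\Pr[S_u[t]=1]$ and $\sigma=\E|X_u[t]|^2$. Conditioning on $S_u[t]$ costs at most one bit, so
\begin{align*}
h(Q_u[t])-\log\pi\mathrm e\le1+s\log(1+2^{\alpha_u}\sigma/s).
\end{align*}
The right-hand side, taken to be $1$ at $s=0$, is jointly concave in $(s,\sigma)$ and increasing in $\sigma$. Its average over $t$ is therefore at most $1+p_u\log(1+2^{\alpha_u}/p_u)\le p_u\alpha_u+2$.

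In the second sum, the conditioning determines the states and inputs of all nodes of $\mc V$ up to time $t$. Substitute $X_u=2^{-\alpha_u/2}(Q_u-Z_u')$ in~\eqref{eq:io} and subtract the known terms. What remains of $Y_v[t]$ is $Z_v[t]-(1-S_v[t])V_v[t]$, where
\begin{align*}
V_v[t]=\sum_{u\in\mc U}\sum_{d<t}2^{-\alpha_u/2}h_{uv}[d]\,Z'_u[t-d].
\end{align*}
This variable is Gaussian and independent of $(S_v[t],Z_v[t])$. Since $|\gamma_{uv}|^2\le2^{\ell_{uv}+1}\le2^{\alpha_u+\beta_v+1}$, its variance is at most $2^{\beta_v+1}E_v$, where $E_v=\sum_u\|g_{uv}\|_2^2$. Hence
\begin{align*}
&h(Y_v[t]\,|\,Q^t,Y_{\mc V}^{t-1})-\log\pi\mathrm e\\
&\qquad\le\Pr[S_v[t]=0]\,\beta_v+\log(1+2E_v).
\end{align*}
The noise at time $t$ is independent of $\mathsf M$, $Q^t$, the past outputs, and the inputs and states up to time $t$. So $h(Y_{\mc V}[t]\,|\,\mathsf M,Q^t,Y_{\mc V}^{t-1})\ge|\mc V|\log\pi\mathrm e$. Substituting in~\eqref{eq:chain},
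\begin{align*}
\tfrac1nI(\mathsf M;Y_{N+1}^n)\le W_{\mc A}(p)+2K+\sum_v\log(1+2E_v).
\end{align*}
Fano's and Jensen's inequalities give the first claim.

For the second claim, let $\eta_e=\sum_d\kappa\rho^d|\xi_e[d]|^2$. The coefficients add up to at most $1$, so convexity gives $\E\exp(\eta_e/2)\le2$. There are at most $K^2$ links and the $\eta_e$ are independent. By Markov's inequality, with probability at least $1-\delta/2$,
\begin{align*}
\textstyle\sum_e\eta_e\le2K^2\ln2+2\ln\frac2\delta\le2K^2+2\ln\frac1\delta.
\end{align*}
Since $\|g_e\|_2^2\le2+2\eta_e$, the gap in the first claim is then at most
\begin{align*}
&2K+K\log\big(13K+\tfrac8K\ln\tfrac1\delta\big)\\
&\qquad\le2K+K\log(13K)+\log\tfrac1\delta\le G_2.
\end{align*}

\section{Proof of Lemma~\ref{lem:det}}\label{app:det}
Call a complex random variable $z$ \emph{spread} if $\Pr[|z-y|\le r]\le r$ for all $y\in\mathbb C$ and $r>0$. A $\mc{CN}(0,1)$ variable is spread, because its density is at most $1/\pi$. So is a uniform point of the unit circle, because a disk of radius $r<1$ meets the circle in an arc of angle at most $2\arcsin r\le\pi r$. Every spread variable satisfies
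\begin{align*}
\E|z-y|^{-1/2}\le1+\int_1^\infty s^{-2}\,\mathrm ds=2.
\end{align*}

Let $\Pi$ be a nonzero polynomial of degree at most $n$ in each of several independent spread variables. Suppose that its lexicographically leading term has coefficient $c$ and total degree $m$. We claim that
\begin{align}\label{eq:moment}
\E|\Pi|^{-1/(2n)}\le2^{m/n}|c|^{-1/(2n)}.
\end{align}
We use induction on the number of variables. Let $k$ be the degree of $\Pi$ in the first variable $z$, and let $\Pi_1$ be the coefficient of $z^k$. By induction, $\Pi_1\neq0$ almost surely. Given the other variables, we can factor $\Pi=\Pi_1\prod_{i=1}^k(z-y_i)$. H\"older's inequality with $n$ factors, of which $n-k$ equal $1$, gives $\E\prod_i|z-y_i|^{-1/(2n)}\le2^{k/n}$. The leading term of $\Pi_1$ has coefficient $c$ and degree $m-k$, so~\eqref{eq:moment} follows.

Now let $\mc M$ be isolated, with $m$ pairs and weight $w$. Note that $m\le nK/2$. Write the square submatrix of $H_{\mc A}$ on the slots of $\mc M$ as $A+D$, where $D$ contains the random parts of the taps in $\mc T$. Then $A$ and $D$ are independent.

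By circular symmetry, we may absorb the phase of $\gamma_e$ into $\xi_e[d]$. All matchings in the expansion of $\det D$ have weight $w$. Hence $\det D=2^{w/2}\Pi(\xi)$, where $\Pi$ is homogeneous of degree $m$ with integer coefficients. The monomial of $\mc M$ arises only once, so $\Pi\ne0$. Each variable occurs only in the columns of one transmitter, so its degree is at most $n$. By~\eqref{eq:moment},
\begin{align*}
\E|\det D|^{-1/(2n)}\le2^{m/n}\,2^{-w/(4n)}.
\end{align*}

Next, multiply the $m_u\le n$ columns of $D$ that belong to node $u$ by an independent uniform phase $z_u$, for each $u$. This does not change the law of $(A,D)$. Given $A$ and $D$, the new determinant is a polynomial of degree at most $m_u$ in $z_u$. Its leading term is $(\det D)\prod_uz_u^{m_u}$. A second application of~\eqref{eq:moment} gives
\begin{align*}
\E|\det(A+D)|^{-1/(2n)}\le4^{m/n}2^{-w/(4n)}\le2^{K-w/(4n)}.
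\end{align*}
By Markov's inequality, $\log|\det(A+D)|^2<w-4ns$ has probability at most $2^{K-s}$. Take $s=2K+\log\frac1\delta$ and recall that $I_{\mc A}\ge\log|\det(A+D)|^2$.

\section{Proof of Lemma~\ref{lem:forest}}\label{app:forest}
On a forest, the numbers of covered slots at the nodes determine the number of pairs on each link, as one sees by removing leaves. The total delay is the sum of the covered listen times minus the sum of the covered transmit times. Parallel matchings on $\mc F$ therefore have the same weight.

We prove the second claim by induction on the number of links, the empty forest being trivial. Choose a leaf and its link $e=(u,v)$. After reversing time and all links if necessary, the leaf is the transmitter $u$.

Let $t_1<\dots<t_m$ be the covered times of $u$, and let $\mc R$ be the set of covered times of $v$. Any matching on $\mc F$ parallel to $\mc M$ sends the times of $u$ onto a set $\{r_1<\dots<r_m\}\subseteq\mc R$. We have $r_j\ge t_j$, because the partners of $t_j,\dots,t_m$ are all at least $t_j$. Put $r_0^*=-\infty$, and let $r_j^*$ be the least element of $\mc R$ with $r_j^*\ge t_j$ and $r_j^*>r_{j-1}^*$. By induction on $j$, this element exists and
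\begin{align}\label{eq:greedy}
r_j^*\le r_j\quad\text{for every such matching.}
\end{align}

Apply~\eqref{eq:greedy} to $\mc M$. For each $i$, the $i$-th smallest element of $\mc R\setminus\{r_j^*\}_j$ is at least the $i$-th smallest element of $\mc R\setminus\{r_j\}_j$. We can thus move the other pairs of $\mc M$ at $v$, in order, to $\mc R\setminus\{r_j^*\}_j$ without creating a negative delay. This gives a matching on $\mc F\setminus\{e\}$ that covers all slots of $\mc M$ except the $(u,t_j)$ and $(v,r_j^*)$. By induction, it has a parallel matching $\mc M'$ on $\mc F\setminus\{e\}$ of unique type. Let $\mc M^*$ consist of $\mc M'$ and the pairs that join $(u,t_j)$ to $(v,r_j^*)$.

Suppose that a matching on $\mc F$ is parallel to $\mc M^*$ and has the same type. Its delays on $e$ have the same sum, so~\eqref{eq:greedy} forces $r_j=r_j^*$ for all $j$. These delays also have the same sum of squares. By the strict rearrangement inequality, the order-preserving bijection is the unique minimizer of this sum, so $t_j$ is paired with $r_j^*$. The remaining pairs are parallel to $\mc M'$ and have its type, so they form $\mc M'$. The matching is therefore $\mc M^*$.

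\section{Proof of Theorem~\ref{thm:generic}}
Lemma~\ref{lem:conv} gives the upper bound. We prove the lower bound in four steps, using finitely many square-wave schedules.

\smallskip
\noindent{\bf Step 1: Bounded periods suffice.} We show that every $p\in[0,1]^N$ is a convex combination $\sum_k\lambda_kp^k$ of points of $[0,1]^N$ such that $P_kp^k$ is an integer vector for some positive integer $P_k\le N^{N/2}$, and
\begin{align}\label{eq:cell}
W_{\mc A}(p)\le\sum_k\lambda_kW_{\mc A}(p^k)\quad\text{for all }\mc A.
\end{align}
Write $y(\mc S)=\sum_{i\in\mc S}y_i$. Let the $p^k$ be the vertices of the polytope
\begin{align*}
\mc Q=\big\{y:\lfloor p(\mc S)\rfloor\le y(\mc S)\le\lceil p(\mc S)\rceil,\ \forall\mc S\subseteq[1:N]\big\},
\end{align*}
which contains $p$ and lies in $[0,1]^N$. Each vertex solves a nonsingular system with a $0/1$ matrix and an integer right-hand side. Cramer's rule and Hadamard's inequality give the bound on $P_k$.

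Fix a cut, add slack variables to~\eqref{eq:primal}, and take an optimal basis at $p$. View each slack as an edge to an extra root node. The basis is then a spanning tree. Removing one of its edges separates a set $\mc S$ of nodes from the root, and the variable of that edge equals
\begin{align*}
\pm\Big(\sum_{u\in\mc S\cap\mc U}p_u-\sum_{v\in\mc S\cap\mc V}q_v\Big)=\pm\big(p(\mc S)-|\mc S\cap\mc V|\big).
\end{align*}
Since $p_0$ and $p_{N+1}$ are fixed integers, such an expression is nonnegative on all of $\mc Q$ if it is nonnegative at $p$. The basis is thus feasible at every $p^k$. Its objective value is affine in the duty cycles, which proves~\eqref{eq:cell}.

\smallskip
\noindent{\bf Step 2: Passing to the frequency domain.} Fix a cut and a square-wave schedule with period $P\le N^{N/2}$ and duty cycles $p'$. For $d$ modulo $P$ define
\begin{align*}
\varphi_{e,d}(\zeta)=\sum_{k\equiv d\ (\mathrm{mod}\ P)}g_e[k]\,\zeta^k.
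\end{align*}
Let $\hat H(\zeta)$ be indexed by the listen and transmit slots of one period, with entries $\gamma_{uv}\varphi_{uv,r-t}(\zeta)$, or $0$ if $(u,v)\notin\mc E$. Along multiples $n$ of $P$,
\begin{align}\label{eq:szego}
\lim_{n\to\infty}\frac{I_{\mc A}}n=\frac1P\,\E_\zeta\log\det\big(I+\hat H(\zeta)\hat H(\zeta)^*\big),
\end{align}
where $\zeta$ is uniform on the unit circle. Indeed, the banded block Toeplitz matrix $H_{\mc A}$ differs from a block circulant matrix in a bounded number of rows. Deleting a row $y$ changes the log-determinant by at most $\log(1+\|y\|_2^2)$. The circulant is block-diagonalized by the Fourier transform, and its symbol at $\zeta^P$ equals $\hat H(\zeta)$ up to unitary diagonal factors.

\smallskip
\noindent{\bf Step 3: A bound that is uniform in the gains.} Fix a nonempty square submatrix of $\hat H$. Its determinant has the form
\begin{align*}
\Delta(\zeta)=\sum_{m\in\mc N}\gamma^mD_m(\varphi(\zeta)),\qquad\gamma^m=\prod_e\gamma_e^{m_e}.
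\end{align*}
Here each $D_m$ is a nonzero polynomial in the variables $\varphi_{e,d}$, homogeneous of degree $m_e$ in those of link $e$. The $D_m$ are therefore linearly independent. Assume $\mc N\neq\emptyset$. We claim that, for almost every $g$, there is $c>0$ with
\begin{align}\label{eq:unif}
\max_{|\zeta|=1}|\Delta(\zeta)|\ge c\max_{m\in\mc N}|\gamma^m|\quad\text{for all }\gamma.
\end{align}

Let $J=|\mc E|+1\le K^2$. Choose $\zeta_1,\dots,\zeta_J$ on the unit circle with distinct $P$-th powers. Since $JP\le L$, polynomial interpolation shows that the linear map $g\mapsto(\varphi(\zeta_1),\dots,\varphi(\zeta_J))$ is onto $\mathbb C^{|\mc E|PJ}$.

Let $\mc X$ be the Zariski closure, in complex projective space, of the points $[\gamma^m]_{m\in\mc N}$ with all $\gamma_e\ne0$. It is compact and has dimension at most $|\mc E|$. Consider the algebraic set of all $(y,g)\in\mc X\times\mathbb C^{|\mc E|L}$ such that
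\begin{align*}
F_j(y,g):=\sum_my_mD_m(\varphi(\zeta_j))=0,\qquad j\in[1:J].
\end{align*}
For fixed $y$, these are $J$ nonzero polynomial equations in disjoint groups of independent linear coordinates of $g$. Their solution set has codimension at least $J$. The algebraic set thus has dimension at most $|\mc E|+|\mc E|L-J<|\mc E|L$, and its projection on $g$ has measure zero.

For $g$ outside this projection, $\max_j|F_j(y,g)|/\max_m|y_m|$ is continuous and positive on $\mc X$. It therefore has a positive minimum $c$. This proves~\eqref{eq:unif} when all gains are nonzero, and by continuity for all $\gamma$.

The polynomial $\Delta$ has degree at most $KPL$. Jensen's formula and the inequality $|\zeta-y|\le2\max\{1,|y|\}$ for $|\zeta|=1$ give
\begin{align}\label{eq:mahler}
\E_\zeta\log|\Delta(\zeta)|\ge\log\max_{|\zeta|=1}|\Delta(\zeta)|-KPL.
\end{align}
There are finitely many choices of $P$, $p'$, the cut and the submatrix. So one null set, and one constant $c$ for each $g$ outside it, serve for all of them.

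\smallskip
\noindent{\bf Step 4: Time sharing.} Fix such a $g$ and any gains. For a square-wave schedule and a cut, take a forest solution $f$ and the submatrix of $\hat H$ formed by the runs of Section~\ref{sec:short}. If $f\neq0$, substitute $1$ for the variables $\varphi_{e,d_e}$ of the forest and $0$ for all others. The graph of the remaining entries has no cycle, so the determinant becomes $\pm\gamma^{Pf}$. Hence $Pf\in\mc N$. Moreover, $\log|\gamma^{Pf}|^2\ge PW_{\mc A}(p')$. By~\eqref{eq:szego}--\eqref{eq:mahler} and the Cauchy--Binet formula,
\begin{align*}
\lim_{n\to\infty}I_{\mc A}/n\ge W_{\mc A}(p')-G'(g),
\end{align*}
where $G'(g)\ge0$ does not depend on the gains, the schedule or the cut. If $f=0$, this bound is trivial.

Now decompose an optimal $p$ as in Step 1. Build a frame with one segment for each $k$, in which the square-wave schedule for $p^k$ runs for $\lfloor\lambda_kn/P_k\rfloor$ periods. Separate consecutive segments by $L$ slots. Deleting the rows and columns of the separating slots makes each cut matrix block diagonal and does not increase $I_{\mc A}$. Letting $n\to\infty$ in~\eqref{eq:nnc} and using~\eqref{eq:cell}, we obtain
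\begin{align*}
\mathsf C&\ge\min_{\mc A}\sum_k\lambda_kW_{\mc A}(p^k)-G'(g)-K\\
&\ge\Cs-G'(g)-K,
\end{align*}
which proves Theorem~\ref{thm:generic}.

\end{document}
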